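# Determinism and the cost of incompatibility

Claude

*Autonomous unpublished manuscript*

### A dichotomy for logics that satisfy Brandom's constraint

**Abstract.** Cathoristic logic recovers entailment from incompatibility, as Brandom demands, and is decidable in quadratic time. Its models are deterministic. We ask which other kinds of system have such a logic. We consider all finitary set functors that preserve weak pullbacks and allow terminal states, and all logics with conjunction, renameable atoms and enough modalities that satisfy Brandom's constraint, in its many-conclusion form, over each finite vocabulary. If the functor is deterministic, the least such logic has binary incompatibility and is decided by quadratically many bisimilarity tests. Otherwise every such logic is NP-hard and realises every finite pattern of incompatibility. In that case compatibility of descriptions of processes over overlapping vocabularies is PSPACE-hard for terminating processes, and EXPTIME-hard for renamed copies of eight fixed finite processes. For extensions of non-deterministic pure cathoristic logic that have atoms and can deny deadlock, the one-conclusion constraint already forces NP-hardness.

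## 1 Introduction

Reports can agree two by two without all being true. Suppose a machine has three lamps, $p$, $q$ and $r$, and three observers each watch two of them. They describe the machine's next state as follows.

- Lamps $p$ and $q$ will be both on or both off, and either can happen.
- Lamps $q$ and $r$ will be both on or both off, and either can happen.
- Exactly one of $p$ and $r$ will be on, and it can be either.

Any two observers can be right, but not all three. Now suppose that the machine is deterministic, and that each observer says which button leads to which outcome. The puzzle disappears. If the reports conflict, then two of them disagree about one lamp after one button.

This paper shows that the contrast holds for a very wide class of systems, and that it governs the cost of building a logic on incompatibility.

### 1.1 Entailment from incompatibility

Brandom [8] identifies the content of a sentence $\phi$ with the set $\mathcal I(\phi)$ of claims incompatible with it. Entailment should then be recoverable from incompatibility:
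$$\phi\models\psi\quad\text{iff}\quad\mathcal I(\psi)\subseteq\mathcal I(\phi).$$
We call this the *one-conclusion constraint*. Brandom's own definition [8, Chapter 5, Appendix I] allows finitely many conclusions, read disjunctively. It gives the *many-conclusion constraint*:
$$\phi\models\psi_1,\dots,\psi_k\quad\text{iff}\quad\mathcal I(\psi_1)\cap\dots\cap\mathcal I(\psi_k)\subseteq\mathcal I(\phi).$$

Classical negation and conjunction secure both constraints, at the price of intractability. Evans and Berger [11] showed that this price can be avoided. Their *cathoristic logic* has conjunction, modalities $\langle a\rangle$, and formulae $!A$ saying that only the actions in $A$ are available. It satisfies the one-conclusion constraint and is decidable in quadratic time. Its incompatibility is also *binary*: whenever finitely many formulae are incompatible, some two of them are.

Evans and Berger knew of no other logic that combines the constraint with such a decision procedure. They also tried non-deterministic models, and found that their logic then violates the constraint. This leaves a basic question. Did they merely lack the right operators for non-deterministic or probabilistic systems, or is determinism the reason why incompatibility can be cheaper than negation?

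### 1.2 The dichotomy

We let both the logic and the kind of system vary. A kind of system is a finitary set functor that preserves weak pullbacks and allows terminal states. A logic may have any operators, provided it is invariant under bisimulation, has conjunction, and allows its atomic sentences to be renamed. We require the many-conclusion constraint over each finite vocabulary, and enough modalities to describe one step of behaviour. There are then exactly two cases.

- The systems are deterministic automata, possibly with a profinite space of actions. Then the least logic meeting the requirements has binary incompatibility and is decided by pairwise comparisons.
- Every logic meeting the requirements is NP-hard and has irreducible incompatibilities of every size.

In the second case, bare conjunctions of descriptions of processes are NP-hard at bounded depth, PSPACE-hard at unbounded depth, and EXPTIME-hard when the processes have cycles. These are the complexities of modal logic *with* negation at bounded depth, at unbounded depth, and with global assumptions [6, 12]. The last bound separates the two cases without any complexity-theoretic assumption.

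For labelled transition systems we also treat the one-conclusion constraint. It forces NP-hardness on every extension of non-deterministic pure cathoristic logic that has atoms and can say that some transition exists.

All our lower bounds use an unlimited supply of atoms. The language of [11] has none, and we make no claim about languages without them.

### 1.3 Outline

Section 2 gives the background. Section 3 defines the logics we consider, identifies the simplest one, and states the main theorem. Section 4 treats deterministic systems. Section 5 finds a common structure in all other systems, and Section 6 uses it to prove the lower bounds. Section 7 deals with the one-conclusion constraint. We close with related work and open problems.

## 2 Mathematical preliminaries

We describe systems as coalgebras; see [17] for a fuller account. We write $2=\{0,1\}$ and identify bits with truth values.

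**Branching types.** Let $T$ be a functor on sets. An element of $TX$ is a way of arranging successors drawn from $X$. The *marginals* of an element of $TZ$, for $Z\subseteq X\times Y$, are its images under the two projections. We call $T$ a *branching type* if the following hold.

- (T1) Every element of $TX$ comes from $TA$ for some finite $A\subseteq X$.
- (T2) $T$ preserves weak pullbacks: if $Tf(s)=Tg(t)$, then some element of $T\{(x,y)\mid f(x)=g(y)\}$ has marginals $s$ and $t$.
- (T3) $T\emptyset\neq\emptyset$.

We fix $*\in T\emptyset$ and use it for terminal states. Condition (T3) can always be arranged by passing to $1+T$.

Finite partial maps from a set $\Sigma$ of actions to $X$ form a branching type. This gives the pure cathoristic models of [11, Appendix A] with finitely many transitions per state. Finite subsets of $\Sigma\times X$ give labelled transition systems. Finite multisets are another example, and so are unordered pairs and finitely supported probability distributions, once $*$ is added.

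**Supports.** By (T2), $T$ preserves injections. Say that $t\in TX$ *lives on* $A\subseteq X$ if it comes from $TA$. Taking $g$ to be an inclusion in (T2) shows that
$$Tf(t)\text{ lives on }B\quad\text{iff}\quad t\text{ lives on }f^{-1}(B).\tag{1}$$
In particular, the sets on which $t$ lives are closed under finite intersections. By (T1) there is a least one, which is finite. We call it $\mathrm{supp}(t)$. By (1),
$$\mathrm{supp}(Tf(t))=f[\mathrm{supp}(t)].\tag{2}$$
If $f$ and $g$ agree on $\mathrm{supp}(t)$, then $Tf(t)=Tg(t)$.

**Models and bisimulations.** Fix an infinite set of *atoms*. A *vocabulary* is a finite set of atoms. A *model* over $V$ consists of a set $S$ of states, a map $\tau:S\to TS$, a valuation $\mathrm{val}(s)\subseteq V$ for each state, and a start state. The *successors* of $s$ are the members of $\mathrm{supp}(\tau(s))$. We discard unreachable states. A *process* is a finite model. It is *terminating* if it has no cycles, and its *height* is then the length of its longest path.

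Let two models have vocabularies that include $U$. A relation $Z$ between their states is a *$U$-bisimulation* if, for all $(s,s')\in Z$, the two valuations agree on $U$ and some element of $TZ$ has marginals $\tau(s)$ and $\tau'(s')$. We write $\sim_U$ for $U$-bisimilarity, and compare models at their start states. By (T2), $\sim_U$ is an equivalence relation [17]. The next facts follow from the definition and (2).

- (B1) If $s\sim_U s'$, then each successor of either is $U$-bisimilar to a successor of the other.
- (B2) If a map $f$ preserves valuations on $U$ and $\tau'(f(s))=Tf(\tau(s))$ for all $s$, then $s\sim_U f(s)$.
- (B3) Suppose that $s$ and $s'$ agree on $U$, that $\tau(s)=Tf(t)$ and $\tau'(s')=Tf'(t)$, and that $f(x)\sim_U f'(x)$ for all $x$. Then $s\sim_U s'$.

**Views.** The *view* $[P]$ of a process $P$ over $U$ is the statement that holds in a model $M$ exactly when $M\sim_U P$. It is the complete report of an observer who sees only $U$. Statements are *compatible* if they have a common model. Models over $U$ and $U'$ *agree* if they are $(U\cap U')$-bisimilar. We use the following standard amalgamation property.

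**Lemma 1.** *If $M$ over $U$ and $M'$ over $U'$ agree, then some model over $U\cup U'$ is $U$-bisimilar to $M$ and $U'$-bisimilar to $M'$.*

*Proof.* Take as state set a $(U\cap U')$-bisimulation $Z$ containing the pair of start states. Give each pair the union of its two valuations, and its witness in $TZ$ as transition. Apply (B2) to the projections. ∎

## 3 Logics of incompatibility

### 3.1 Abstract logics

**Definition 1.** A *logic* $L$ for $T$ has a set $L(V)$ of sentences for each vocabulary $V$. A sentence of $L(V)$ is true or false in each model whose vocabulary includes $V$, and its truth is invariant under $\sim_V$. We require the following.

- $L(U)\subseteq L(V)$ whenever $U\subseteq V$.
- $L(V)$ contains $\top$ and is closed under conjunction.
- Sentences are closed under injective renaming of atoms, with the expected meaning.

For $\phi\in L(V)$, let $\mathcal I_V(\phi)$ be the set of sentences in $L(V)$ that are incompatible with $\phi$.

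**Definition 2.** $L$ is *Brandomian* if, for all $V$ and all $\phi,\psi_1,\dots,\psi_k\in L(V)$ with $k\geq 1$,
$$\text{every model of }\phi\text{ satisfies some }\psi_i\quad\text{iff}\quad\bigcap_i\mathcal I_V(\psi_i)\subseteq\mathcal I_V(\phi).$$

The implication from left to right holds in every logic. The logic whose only sentence is $\top$ is Brandomian, so we must also ask for some expressive power. A *characteristic sentence* for a process $P$ over $V$ is a sentence of $L(V)$ equivalent to $[P]$.

**Definition 3.** $L$ has *enough modalities* if the following holds for all $V$ and $n\geq0$. Whenever all terminating processes over $V$ of height below $n$ have characteristic sentences, the view of each process over $V$ of height $n$ is equivalent to a Boolean combination of sentences of $L(V)$.

The Boolean combination need not belong to $L$. For labelled transition systems over a finite $\Sigma$, it suffices that $L$ contains the atoms and is closed under each $\langle a\rangle$. Indeed, a process of height $n$ is determined up to bisimilarity by three things:

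- its valuation at the start state;
- which of the finitely many sentences $\langle a\rangle\chi$ it satisfies, where $\chi$ characterises a process of height below $n$;
- the falsity of all sentences $\langle a_0\rangle\cdots\langle a_n\rangle\top$.

For multisets, the modalities "at least $k$ successors satisfy" suffice. For rational distributions, the modalities "with probability at least $q$" suffice.

### 3.2 The simplest Brandomian logic

**Lemma 2.** *In a Brandomian logic with enough modalities, every terminating process has a characteristic sentence.*

*Proof.* Use induction on height. By Definition 3, $[P]$ is equivalent to a Boolean combination of sentences of $L(V)$. Put this in disjunctive normal form, and choose a disjunct $\phi\wedge\neg\psi_1\wedge\dots\wedge\neg\psi_k$ true in $P$. If $k=0$, take $\xi=\top$. Otherwise Definition 2 gives $\xi\in L(V)$ that is compatible with $\phi$ and incompatible with every $\psi_i$.

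Now $\phi\wedge\xi$ has a model, and all its models are $V$-bisimilar to $P$. By invariance it is equivalent to $[P]$. ∎

The *logic of views* has as its sentences over $V$ the finite conjunctions of views of terminating processes over subsets of $V$. The empty conjunction is $\top$.

**Lemma 3.** *The logic of views is Brandomian and has enough modalities.*

*Proof.* The second claim is immediate. For the first, let $M$ over $V$ satisfy $\phi$ and no $\psi_i$. Let $n$ exceed the heights of all processes mentioned in these sentences.

If $M$ has no path of length $n$, it is itself a terminating process $P$. Otherwise $M$ satisfies none of the views mentioned. In that case let $P$ be the unfolding of $M$ to depth $n$, with $*$ as transition at depth $n$. This has a path of length $n$, so it too satisfies none of those views.

In both cases $P$ satisfies $\phi$ and no $\psi_i$. Hence $[P]$ lies in every $\mathcal I_V(\psi_i)$ but not in $\mathcal I_V(\phi)$. ∎

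So every branching type has a least expressive Brandomian logic with enough modalities, namely the logic of views. On pure cathoristic models its sentences can be written as cathoristic formulae, if atoms and negated atoms are admitted as primitives. The view of a process is
$$\text{(literals)}\ \wedge\ !A\ \wedge\ \bigwedge_{a\in A}\langle a\rangle\chi_a,$$
where $A$ is its set of initial actions and $\chi_a$ describes the $a$-successor.

### 3.3 The main theorem

We measure complexity in a way that does not depend on syntax. For a finite set $F$ of sentences or views, $\mathrm{Compat}(F)$ is the following problem: given a list of injectively renamed copies of members of $F$, decide whether they are compatible. Incompatibility is entailment of a contradiction, so lower bounds for this problem give lower bounds for entailment.

**Definition 4.** A branching type is *deterministic* if, for all $X$ and $Y$, every element of $T(X\times Y)$ is determined by its marginals.

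**Theorem 1 (Dichotomy).** *Let $T$ be a branching type.*

1. *If $T$ is deterministic, then incompatibility is binary in the logic of views. For every finite set $F$ of views, terminating or not, compatibility and entailment between conjunctions of renamed members of $F$ are decidable with quadratically many table look-ups.*
2. *If $T$ is not deterministic, then:*
   - *(a) every Brandomian logic with enough modalities has minimal incompatible sets of every size $k\geq2$, and a set $F$ of eight sentences for which $\mathrm{Compat}(F)$ is NP-hard;*
   - *(b) compatibility of views of terminating processes, given as part of the input, is PSPACE-hard;*
   - *(c) there is a set $F$ of eight views for which $\mathrm{Compat}(F)$ is EXPTIME-hard.*

Part 1 follows from Theorem 2 below. Part 2 follows from Theorems 3 and 5, together with Lemma 2. Since $\mathrm P\neq\mathrm{EXPTIME}$, we obtain two characterisations of determinism.

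**Corollary 1.** *A branching type is deterministic iff $\mathrm{Compat}(F)$ is in $\mathrm P$ for every finite set $F$ of views. If $\mathrm P\neq\mathrm{NP}$, it is deterministic iff it has a Brandomian logic with enough modalities in which $\mathrm{Compat}(F)$ is in $\mathrm P$ for every finite set $F$ of sentences.*

## 4 Deterministic systems

### 4.1 The shape of a deterministic type

We first check that Definition 4 deserves its name. This is a version of the classical description of product-preserving set functors (compare [19]). Write $C(K,X)$ for the set of locally constant maps from a Stone space $K$ to $X$.

**Proposition 1.** *A branching type is deterministic iff it is naturally isomorphic to $X\mapsto\coprod_\sigma C(K_\sigma,X)$ for some family of Stone spaces $K_\sigma$.*

*Proof.* A map into $X\times Y$ is determined by its components, so such functors are deterministic.

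Conversely, let $T$ be deterministic. For $\sigma\in T1$, let $T_\sigma X$ consist of the elements of $TX$ whose image in $T1$ is $\sigma$. By (T2) and determinism, $T_\sigma$ preserves finite products. Hence $B=T_\sigma2$ is a Boolean algebra, possibly with one element, and $T_\sigma$ sends each Boolean function to the corresponding operation of $B$.

A finite set $X$ embeds in $2^X$ as the set of vectors with exactly one non-zero entry. This set is the preimage of $1$ under a Boolean function. By (1), $T_\sigma X$ is therefore the set of families in $B^X$ that are pairwise disjoint and have join $1$. These are the locally constant maps from the Stone space of $B$ to $X$.

The identification is natural, because a map $f:X\to Y$ acts on unit vectors by taking joins over its fibres. Both functors are finitary, so it extends to all sets. ∎

Thus a state has a shape $\sigma$ and exactly one successor for each action in $K_\sigma$. When $T_\sigma2$ is finite, $K_\sigma$ is an ordinary finite set of actions.

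### 4.2 A decision procedure

**Theorem 2.** *Let $T$ be deterministic. Let $P_1,\dots,P_k$ and $Q$ be processes over $U_1,\dots,U_k$ and $U$, with $k\geq1$.*

1. *The views $[P_i]$ are compatible iff the $P_i$ agree pairwise.*
2. *If they are compatible, they entail $[Q]$ iff $U\subseteq\bigcup_iU_i$ and $Q$ agrees with every $P_i$.*

*Proof.* We first show that
$$M\sim_W M'\ \text{ and }\ M\sim_{W'}M'\quad\text{imply}\quad M\sim_{W\cup W'}M'.\tag{3}$$
Let $Z$ and $Z'$ be the two bisimulations. A pair in $Z\cap Z'$ has one witness living on $Z$ and one living on $Z'$. They have the same marginals, so they are equal and live on $Z\cap Z'$. Thus $Z\cap Z'$ is a $(W\cup W')$-bisimulation.

For part 1, agreement is clearly necessary. Conversely, suppose $M$ over $U_1\cup\dots\cup U_{i-1}$ satisfies the first $i-1$ views. Then $M\sim_{U_j\cap U_i}P_i$ for every $j<i$. By (3), $M$ agrees with $P_i$. Lemma 1 gives a model of the first $i$ views.

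For part 2, the stated condition is sufficient by (3). Agreement is necessary, since a model of the premises must satisfy $[Q]$. Finally, an atom of $U$ outside every $U_i$ can be given the wrong value at the start state without affecting the premises. ∎

Whether two renamed members of a fixed finite set agree depends only on which members they are and how their atoms overlap. This is a finite table, which proves Theorem 1.1. For explicitly given deterministic automata, agreement is checked by a search of the product automaton, so the procedure is polynomial even when the processes are part of the input.

## 5 Non-deterministic systems

Throughout this section and the next, $T$ is a branching type that is not deterministic.

### 5.1 Switches

We know almost nothing about $T$. In particular, we cannot form unions or mixtures of transitions. The next lemma supplies the one operation we need.

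**Lemma 4.** *There is $h\in T(2\times2)$ whose two marginals are equal and whose support contains $(0,1)$.*

*Proof.* Take $u\neq u'$ in $T(X\times Y)$ with the same marginals. Applying (T2) over $X$ gives $w\in T(X\times Y\times Y)$ that projects to $u$ on coordinates $1,2$ and to $u'$ on coordinates $1,3$. These projections cannot agree on $\mathrm{supp}(w)$. So the support contains a triple $(x_0,y_0,y_1)$ with $y_0\neq y_1$.

Choose $f:Y\to2$ with $f(y_0)=0$ and $f(y_1)=1$. Let $h$ be the image of $w$ under $(x,y,y')\mapsto(f(y),f(y'))$. Its marginals are equal because $u$ and $u'$ have the same marginal on $Y$. Its support contains $(0,1)$ by (2). ∎

We call $h$ a *switch* and fix one. For finite sets we may take $\{(0,1),(1,0)\}$, and for distributions the uniform distribution on this set.

If $E(\alpha,\beta)$ is a state depending on two bits, write $\mathsf{sw}(E(\alpha,\beta))$ for the transition $TE(h)$. We use two properties.

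- (S1) If $E$ depends on only one bit, then $\mathsf{sw}(E(\alpha))=\mathsf{sw}(E(\beta))$.
- (S2) The successors are the states $E(\alpha,\beta)$ with $(\alpha,\beta)\in\mathrm{supp}(h)$. This support contains $(0,1)$ and, since the marginals are equal, some pair with $\alpha=1$.

So an observer who sees only one of the two bits cannot tell which it is, although the bits differ at some successor.

### 5.2 Patterns of incompatibility

**Theorem 3.** *Let $I$ be a finite set and $\mathcal F$ a family of subsets of $I$, each with at least two members. There are conjunctions $\phi_i$ of views of height one, for $i\in I$, such that $\{\phi_i\mid i\in J\}$ is incompatible exactly when $J$ includes a member of $\mathcal F$.*

*Proof.* We use models whose start state has the empty valuation and switches to terminal states. Let $\mathsf{Eq}(z,z')$ be the view in which these terminal states have $z=z'=\alpha$. Let $\mathsf{Tw}(z,z')$ be the view in which they have $z=\alpha$ and $z'=\beta$.

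For each $\{i_1,\dots,i_k\}\in\mathcal F$, take fresh atoms $z_1,\dots,z_k$. Add $\mathsf{Eq}(z_j,z_{j+1})$ to $\phi_{i_j}$ for $j<k$, and add $\mathsf{Tw}(z_1,z_k)$ to $\phi_{i_k}$. These $k$ views are incompatible. By (B1), the first $k-1$ force $z_1=z_k$ at every successor, while the last requires a successor with $z_1=0$ and $z_k=1$.

Suppose $J$ includes no member of $\mathcal F$. For each member choose $j$ with $i_j\notin J$. Set $z_l=\alpha$ for $l\leq j$ and $z_l=\beta$ for $l>j$. Make all these assignments under one switch. By (S1), the resulting model satisfies $\phi_i$ for every $i\in J$. ∎

### 5.3 When pairwise agreement suffices

We can say exactly which arrangements of observers keep incompatibility binary.

A *scheme* is a list $E_1,\dots,E_m$ of finite sets of *topics*. An *instance* assigns pairwise disjoint vocabularies to the topics, and a process $P_i$ over $V(E_i)$ to each $i$. Here $V(E)$ is the union of the vocabularies of the topics in $E$. The scheme is *acyclic* if it can be reordered so that, for each $i>1$, the set $E_i\cap(E_1\cup\dots\cup E_{i-1})$ lies in some $E_j$ with $j<i$.

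**Theorem 4.** *For a non-deterministic branching type, a scheme is acyclic iff the views of every pairwise agreeing instance are compatible.*

We need a way of sharing a secret bit among several topics.

**Lemma 5.** *For every non-empty finite set $N$ of topics there are vocabularies, and terminating processes $Q_0,Q_1$ over $V(N)$, that are not $V(N)$-bisimilar but are $V(N')$-bisimilar for every $N'\subsetneq N$.*

*Proof.* For one topic, use one atom and two terminal states that differ on it.

Given $Q_0,Q_1$ for $N$, add a topic with atoms $p,q$. Let $Q_b^{\alpha\beta}$ be $Q_b$ with $(p,q)=(\alpha,\beta)$ at its start state and both atoms false elsewhere. A bisimulation between $Q_0$ and $Q_1$ preserves heights, so it relates the start states only to each other. It therefore respects these marks.

Let $Q_0'$ and $Q_1'$ have new start states, with empty valuation and transitions
$$\mathsf{sw}(Q_\alpha^{\alpha\beta})\qquad\text{and}\qquad\mathsf{sw}(Q_\beta^{\alpha\beta})$$
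respectively. If the new topic is hidden, they are bisimilar by (B3) and (S1). If an old topic is hidden, they are bisimilar by (B3). With nothing hidden, their successors marked $(0,1)$ are $Q_0^{01}$ and $Q_1^{01}$, which are not bisimilar. ∎

*Proof of Theorem 4.* For an acyclic scheme, apply Lemma 1 along the given order. At each step the shared vocabulary lies within a single earlier $V(E_j)$, so the model built so far agrees with the next process.

For the converse we use a standard fact [5, Theorem 3.4; 4, Lemma 3]. If a scheme is not acyclic, there is a set $W$ of $n\geq3$ topics such that the maximal sets among the $E_i\cap W$ are either the edges of a cycle through $W$, or all subsets of $W$ of size $n-1$.

Partition $W$ into *blocks* $N_1,\dots,N_k$. In the first case take the singletons, in cyclic order. In the second take two singletons and then the rest. In both cases:

- $k\geq3$, and all blocks before $N_k$ are singletons;
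- any two cyclically consecutive blocks lie in some $E_i$;
- no $E_i$ includes three blocks.

Apply Lemma 5 to $N_k$. Give every other block one atom, and give the topics outside $W$ none. For $y\in2^k$, let $Q_y$ be $Q_{y_k}$ with the atom of $N_j$ set to $y_j$ at the start state, and false elsewhere, for each $j<k$. Up to $V(E)$-bisimilarity, $Q_y$ depends only on those $y_j$ for which $N_j\subseteq E$.

Let $R$ and $R'$ have start states with empty valuation and transitions
$$\mathsf{sw}(Q_{(\alpha,\alpha,\dots,\alpha)})\qquad\text{and}\qquad\mathsf{sw}(Q_{(\alpha,\beta,\dots,\beta)}).$$
By (B3) and (S1), $R\sim_{V(E)}R'$ whenever $E$ includes at most one block. Let $P_i$ be the restriction to $V(E_i)$ of $R'$ if $E_i\supseteq N_1\cup N_k$, and of $R$ otherwise. If $E_i$ and $E_j$ fall under different cases, their intersection includes at most one block. So the $P_i$ agree pairwise.

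Suppose they had a common model, and let $s$ be a successor of its start state. For each $j$, the state $s$ is $V(N_j)$-bisimilar to some $Q_y$, and this determines a unique bit $b_j(s)=y_j$. For $j<k$, a set $E_i\supseteq N_j\cup N_{j+1}$ was assigned $R$, so $b_j(s)=b_{j+1}(s)$. But a set $E_i\supseteq N_1\cup N_k$ was assigned $R'$, so some $s$ has $b_1(s)=0$ and $b_k(s)=1$. This is a contradiction. ∎

## 6 Lower bounds

Every transition in this section is $*$ or a switch. A process is therefore given by listing a valuation and at most four states for each state.

**Theorem 5.** *Let $T$ be a non-deterministic branching type.*

1. *There is a set $F$ of eight views of terminating processes of height four for which $\mathrm{Compat}(F)$ is NP-hard.*
2. *Compatibility of views of terminating processes is PSPACE-hard.*
3. *There is a set $F$ of eight views for which $\mathrm{Compat}(F)$ is EXPTIME-hard.*

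All three parts come from one reduction.

### 6.1 A game

Let $C(d,x,y)$ be a non-empty 3-CNF formula in the variables $d,x_1,\dots,x_n,y_1,\dots,y_n$. We assume that $x_v$ or $y_v$ occurs in $C$ for every $v$. Let $N\in\{1,2,\dots,\infty\}$.

The game $G(C,N)$ has positions in $2^n$ and starts at the zero vector. In a round from position $x$, Adam picks a bit $d$, and then Eve picks the next position $y$. She loses at once unless $C(d,x,y)$ holds. She wins if she survives $N$ rounds.

**Lemma 6.** *Deciding whether Eve wins is NP-hard for $N=1$, PSPACE-hard for finite $N$ given in unary, and EXPTIME-hard for $N=\infty$.*

*Proof.* For $N=1$ and formulae in $y$ alone, this is 3-SAT.

Alternating polynomial time is PSPACE, and alternating polynomial space is EXPTIME [9]. Take an alternating machine with binary branching, all of whose computations halt, and an input. Encode configurations by bit vectors, adding the code of the initial configuration modulo 2 so that it becomes zero.

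A circuit of polynomial size can check that the configuration in $y$ is not rejecting and follows the one in $x$. Here "follows" means that it is the $d$-th successor of a universal configuration, either successor of an existential one, or a repetition of a halted one. Store the gate values in further coordinates of $y$ to obtain a 3-CNF formula $C$.

Eve survives forever iff the machine accepts. For a polynomial-time machine we may take $N$ to be its time bound. ∎

### 6.2 Translating games into views

We use the following atoms.

- One atom for each *phase*. The phases are $(r,i)$ for $1\leq r\leq N$ and $0\leq i\leq3$, together with $\mathsf{end}$. If $N=\infty$ we omit $r$, so there are five phases.
- The variables $d$, $x_v$ and $y_v$.
- An atom $m$, which marks the branches on which the game is being played.
- Atoms $z_{c,0},\dots,z_{c,4}$ and $w_{c,1},\dots,w_{c,4}$ for each clause $c$.

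Each view sees the phase atoms, $d$, and at most four further atoms. Its states *are* valuations of its vocabulary, with exactly one phase atom true. At the start the phase is $(1,0)$, the atom $m$ is true, and all other atoms are false.

States in phase $\mathsf{end}$ have transition $*$. Every other state switches to the states given by the following table. Assignments are simultaneous, unassigned atoms keep their values, and each view carries out the assignments to its own atoms.

| Phase | Next phase | Assignments |
|---|---|---|
| $(r,0)$ | $(r,1)$ | $d:=\alpha$ |
| $(r,1)$ | $(r,2)$ | $x_v:=y_v,\quad y_v:=\alpha,\quad m:=m\wedge\neg\alpha\wedge\beta$ |
| $(r,2)$ | $(r,3)$ if $\alpha=1$, otherwise $(r+1,0)$ | none |
| $(r,3)$ | $\mathsf{end}$ | the *test* of the view |

For finite $N$, we read $(N+1,0)$ as $\mathsf{end}$.

For a clause $c$, let $\ell_{c,1},\ell_{c,2},\ell_{c,3}$ be the complements of its literals, and let $\ell_{c,4}=m$. All four hold exactly when $c$ is violated on a marked branch. The clause contributes the following views.

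- One *anchor*, which sees $z_{c,0}$ and $z_{c,4}$. Its test is $z_{c,0}:=\alpha,\ z_{c,4}:=\beta$.
- One *link* for each $j\in\{1,\dots,4\}$ and each $z\in\{z_{c,j-1},z_{c,j}\}$. It sees $z$ and $w_{c,j}$. It also sees $m$ if $j=4$, and both $x_v$ and $y_v$ if $\ell_{c,j}$ mentions either. Its test is $z:=\alpha,\ w_{c,j}:=\alpha\wedge\ell_{c,j}$.

When $\ell_{c,j}$ holds, the two links for $j$ tie $z_{c,j-1}$ to $z_{c,j}$. Otherwise they leave these atoms unrelated. So a violated clause closes an incompatible cycle like those in Theorem 3. Eve's moves appear in no single view. They are recorded in how the views are fitted together.

Call this list of views $\Gamma(C,N)$.

**Lemma 7.** *If $\Gamma(C,N)$ is compatible, then Eve wins $G(C,N)$.*

**Lemma 8.** *If Eve wins $G(C,N)$, then $\Gamma(C,N)$ is compatible.*

*Proof of Theorem 5.* For finite $N$, each process terminates and has at most $32(4N+1)$ states. For $N=1$ it has height four. For $N=\infty$ it has at most $160$ states. So $\Gamma(C,N)$ is computable in polynomial time.

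For each fixed $N$ there are eight views up to renaming: the anchor, and the links for $m$, $d$, $\neg d$, $x_v$, $\neg x_v$, $y_v$ and $\neg y_v$. The theorem follows from Lemmas 6, 7 and 8. ∎

### 6.3 Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* Take a common model. Call a state $s$ *faithful* if, for each view with vocabulary $U$, it is $U$-bisimilar to the state $\mathrm{val}(s)\cap U$ of that view. The start state is faithful. The states of a view are distinguished by their valuations, so (B1) gives the following for every faithful $s$ outside phase $\mathsf{end}$.

- Each successor of $s$ is faithful. For each view, it obeys that view's table for some $(\alpha,\beta)\in\mathrm{supp}(h)$, which may depend on the view.
- For each view and each $(\alpha,\beta)\in\mathrm{supp}(h)$, some successor obeys that view's table for this pair.

At the start of round $r$, Eve holds a faithful state in phase $(r,0)$ at which $m$ is true and $y$ is the current position. The start state serves for the first round.

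When Adam picks $d$, she passes to a successor $s_1$ with this value of $d$, which exists by (S2). Using a link that sees $m$ and the pair $(0,1)$, she passes to a successor $s_2$ of $s_1$ at which $m$ is still true. At $s_2$, the atom $d$ is Adam's bit and $x$ is the current position. She plays the value of $y$ at $s_2$.

By (S2), $s_2$ has a successor $s_3$ in phase $(r,3)$, with the same values of $d,m,x,y$. Suppose these values violate a clause $c$. Then all four literals $\ell_{c,j}$ hold at $s_3$. The links force
$$z_{c,j-1}=w_{c,j}=z_{c,j}\qquad(1\leq j\leq4)$$
at every successor of $s_3$. But the anchor supplies a successor with $z_{c,0}=0$ and $z_{c,4}=1$. So no clause is violated, and Eve survives the round.

If $r<N$, then $s_2$ also has a successor in phase $(r+1,0)$ with the same $m$ and $y$. She continues from there. ∎

*Proof of Lemma 8.* Let $W_r$ be the set of positions from which Eve can survive all rounds from $r$ onwards. For finite $N$ put $W_{N+1}=2^n$. For $x\in W_r$ and $d\in2$, choose $f_r(x,d)\in W_{r+1}$ such that $C(d,x,f_r(x,d))$ holds. Elsewhere define $f_r$ arbitrarily. If $N=\infty$, make these choices independently of $r$.

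We build a model whose states are valuations of all the atoms. It uses the same start state and table, with two changes.

- In phase $(r,1)$, set $y_v:=\alpha$ if the $v$-th bit of $f_r(y,d)$ is $0$, and $y_v:=\beta$ otherwise.
- In phase $(r,3)$, choose for each clause $c$ an index $j$ for which $\ell_{c,j}$ is false. Set $z_{c,i}:=\alpha$ for $i<j$ and $z_{c,i}:=\beta$ for $i\geq j$. Set $w_{c,i}$ to the conjunction of $\ell_{c,i}$ with the new value of $z_{c,i}$.

We check that $j$ exists at every reachable state. If $m$ is false, take $j=4$. The atom $m$ survives phase $(r,1)$ only for $(\alpha,\beta)=(0,1)$, and then $y$ becomes $f_r(y,d)$. So, by induction along paths, a state where $m$ is true has $y\in W_r$ in phases $(r,0)$ and $(r,1)$, and satisfies both $C(d,x,y)$ and $y\in W_{r+1}$ in phases $(r,2)$ and $(r,3)$. In the latter phases every clause has a true literal, as required.

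Fix a view with vocabulary $U$. We show that $s\mapsto s\cap U$ meets the condition of (B2). By (S1), it is enough to check one of two things at each state. Either the assignments to $U$ are those of the view, or the view's assignments involve only $\alpha$ and ours result from them by writing $\beta$ for $\alpha$.

*Phases $(r,0)$ and $(r,2)$.* Nothing has changed.

*Phase $(r,1)$.* A view that sees no $y_v$ is unaffected. Any other view sees exactly one $y_v$ and does not see $m$. Its only use of the switch is $y_v:=\alpha$, and ours is $y_v:=\alpha$ or $y_v:=\beta$.

*Phase $(r,3)$, anchor.* Since $1\leq j\leq4$, we have $z_{c,0}:=\alpha$ and $z_{c,4}:=\beta$.

*Phase $(r,3)$, link with index $i$.* Its atom $z$ is set to $\alpha$ or to $\beta$. If $\ell_{c,i}$ is false, then $w_{c,i}$ becomes false. If $\ell_{c,i}$ is true, then $i\neq j$, so $z_{c,i-1}$, $z_{c,i}$ and $w_{c,i}$ all receive the same bit. In both cases the new values satisfy $w_{c,i}=z\wedge\ell_{c,i}$, as in the view.

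In phase $\mathsf{end}$ both transitions are $*$. Hence the model satisfies every view. ∎

## 7 Non-deterministic cathoristic logic

The many-conclusion constraint is stronger than the constraint studied in [11], and Lemma 2 uses its full strength. We now return to the setting of [11, Appendix A], and assume only the one-conclusion constraint. We also allow the witness of a failed entailment to use new atoms.

Models are labelled transition systems over any non-empty $\Sigma$, with finitely many transitions per state. The formula $!A$ has its pure meaning: every transition from the current state has its label in $A$. Let $\mathsf{live}$ say that the current state has a transition. If $\Sigma=\{a\}$, this is just $\langle a\rangle\top$. We assume that renamed copies, conjunctions and diamonds can be written down in polynomial time.

**Theorem 6.** *Let $L$ be a logic that contains the atoms, the formulae $!A$ and $\mathsf{live}$, and is closed under the modalities $\langle a\rangle$. Suppose that $\phi\models\psi$ iff $\mathcal I(\psi)\subseteq\mathcal I(\phi)$, where $\mathcal I$ ranges over sentences of all vocabularies. Then satisfiability in $L$ is NP-hard, and entailment is coNP-hard.*

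We use the hypothesis in the following form.

> (†) If $\phi\not\models\psi$, then some satisfiable sentence entails $\phi$ and is incompatible with $\psi$.

Indeed, $\phi\wedge\xi$ serves for any $\xi\in\mathcal I(\psi)\setminus\mathcal I(\phi)$. The difficulty is that we may exclude only one thing at a time, and $\xi$ may say much more than we asked for.

### 7.1 Descriptions from single exclusions

Fix $a\in\Sigma$. Call a state without transitions a *leaf*. We obtain three kinds of sentence.

First, apply (†) to $!\{a\}\wedge\langle a\rangle!\emptyset$ and $\langle a\rangle\mathsf{live}$. This gives a satisfiable sentence $\mathsf{flat}$. In its models the start state has a transition, and all its transitions are $a$-transitions to leaves.

Second, apply (†) to $!\emptyset$ and an atom $p$. This gives a satisfiable sentence, over a vocabulary containing $p$, that holds only at leaves where $p$ is false. Choose an inclusion-maximal valuation $A$ satisfying it. Let $B$ be the rest of the vocabulary, so that $p\in B$. Conjoining the atoms of $A$ gives a sentence $\nu(A,B)$. By maximality, it holds exactly at the leaves where all of $A$ is true and all of $B$ is false.

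Third, for each valuation $y$ of a vocabulary $U$, there is a satisfiable sentence $\lambda_y$ that holds only at leaves whose valuation on $U$ is $y$. To form it, conjoin $!\emptyset$, the true atoms, and one copy of $\nu$ for each false atom $q$. In that copy, $p$ is renamed to $q$ and all other atoms are fresh.

**Lemma 9.** *Let $\delta\in L(U)$ be false at the leaf with empty valuation. Let $P_\delta$ be the process over $U$ whose start state satisfies all of $U$ and has $a$-transitions to exactly the leaves that falsify $\delta$. Then some satisfiable sentence of $L$ entails $[P_\delta]$.*

*Proof.* Let $y$ range over the valuations of the leaves that falsify $\delta$, and put
$$\phi=\mathsf{flat}\ \wedge\ \bigwedge U\ \wedge\ \bigwedge_y\langle a\rangle\lambda_y,$$
with $\mathsf{flat}$ renamed to fresh atoms. The last two conjuncts have a model whose start state has just one transition for each $y$, leading to a leaf that satisfies $\lambda_y$. This model falsifies $\langle a\rangle\delta$. There is at least one $y$, so the model is $\emptyset$-bisimilar to every model of $\mathsf{flat}$. By Lemma 1, $\phi\not\models\langle a\rangle\delta$.

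Apply (†). In a model of the resulting sentence, all transitions from the start state are $a$-transitions to leaves, none of these leaves satisfies $\delta$, and every $y$ occurs among them. So the model satisfies $[P_\delta]$. ∎

### 7.2 Proof of Theorem 6

Take a non-empty 3-CNF formula with three distinct variables in each clause. Give each variable $v$ a fresh copy $B_v$ of $B$. We regard $v$ as true at a leaf if some atom of $B_v$ is true there.

A *case* $e$ is a clause together with a choice of one atom from $B_v$ for each of its negative literals $\neg v$. Each clause has at most $|B|^3$ cases. For each case take a fresh copy $A_e$ of $A$ and a fresh atom $g_e$, and put $G_e=A_e\cup\{g_e\}$. Let $U_e$ consist of $G_e$ and the sets $B_v$ of the clause. Let $\delta_e\in L(U_e)$ be the conjunction of:

- the atoms of $G_e$;
- the chosen atoms;
- $\nu(A_e,B_v)$ for each positive literal $v$.

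Lemma 9 gives a satisfiable $\theta_e$ that entails $[P_{\delta_e}]$. Up to renaming there are only finitely many $\delta_e$. So we can take the $\theta_e$ to be copies of finitely many fixed sentences, with the atoms outside $U_e$ private to $e$. Put
$$\Phi=\bigwedge_e\theta_e\ \wedge\ \langle a\rangle\bigwedge_e\bigwedge G_e.$$

Suppose $\Phi$ has a model. The successor required by the last conjunct is a leaf at which every $G_e$ is true and every $\delta_e$ is false. If the assignment it represents violated a clause, we could choose a true atom for each negative literal of that clause. This would give a case $e$ with $\delta_e$ true. So the assignment satisfies the formula.

Conversely, suppose the formula is satisfiable. Let $M$ be the model over $\bigcup_eU_e$ whose start state satisfies every atom and has $a$-transitions to all leaves that falsify every $\delta_e$. A leaf over $U_e$ that falsifies $\delta_e$ extends to such a leaf, by making all other atoms $g_{e'}$ false. Hence $M\sim_{U_e}P_{\delta_e}$ for each $e$.

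Now make every $G_e$ true, and give all atoms of each $B_v$ the value of $v$ in a satisfying assignment. This leaf falsifies every $\delta_e$, so $M$ satisfies the last conjunct of $\Phi$. Use Lemma 1 to amalgamate $M$ with a model of each $\theta_e$ in turn. At each step the shared vocabulary is $U_e$, on which both models are bisimilar to $P_{\delta_e}$. The result is a model of $\Phi$.

Finally, $\Phi$ is unsatisfiable iff it entails $!\emptyset\wedge\langle a\rangle\top$. ∎

## 8 Related work

### 8.1 Incompatibility semantics and cathoristic logic

The constraint is Brandom's [8]. The idea of meeting it efficiently, and the observation that cathoristic incompatibility is binary, are due to Evans and Berger [11]. Theorem 2 carries their use of determinism over to views of arbitrary deterministic type. Their negative observation concerns one logic on one kind of model, whereas Theorems 1 and 6 range over classes of logics.

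We do not use the claim in [11, Appendix A] that the logic characterises bisimilarity on non-deterministic pure models. That claim needs correcting: the processes $a.(b.c+b.d)+a.b.c$ and $a.(b.c+b.d)$ satisfy the same cathoristic formulae but are not bisimilar. They are ready simulation equivalent in the sense of [7].

### 8.2 Marginal problems

Compatibility of views of height one is a marginal problem. NP-hardness is known for relations [13], probability distributions [15] and bags [3], by arguments specific to those structures. For relations, this contains the combinatorial core of the NP-hardness in Theorem 6, where our task was to extract the necessary sentences from Brandom's constraint. To our knowledge, the classification of all branching types is new, as are the PSPACE and EXPTIME bounds for every non-deterministic type.

Theorem 4 has the same form as theorems of Vorob'ev [20] for distributions, Beeri, Fagin, Maier and Yannakakis [5] for relations, and Atserias and Kolaitis [4] for positive commutative monoids with the transportation property. Its easy direction, from weak pullbacks to gluing along acyclic schemes, appears abstractly in [10].

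The counterexamples in [4] have height one and are built by adding weights. A general branching type has no addition, and Lemma 5 uses height instead. Some height is necessary. For unordered pairs, and the scheme of all triples from four topics, pairwise agreement suffices at height one, since the relative orientations are consistent on every triangle.

The three lamps are a variant of Specker's triangle [18]. The use of one such obstruction for each minimal incompatible set, as in Theorem 3, follows the treatment of quantum measurements in [14].

### 8.3 Consistency of specifications

Antonik et al. [2] prove that deciding whether modal specifications have a common implementation is EXPTIME-complete, also by simulating alternating machines. Their specifications leave transitions optional and are part of the input. Theorem 5.3 uses copies of eight fixed processes, each described completely over its own vocabulary, and holds for every non-deterministic branching type. Reineke, Stergiou and Tripakis [16] study consistency of views for languages, automata and symbolic transition systems.

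## 9 Open problems

### 9.1 Systems with cancellation

Some hypothesis like (T2) is needed. Let $TX$ consist of the finite integer combinations of elements of $X$. This functor violates (T2), and its elements are not determined by their marginals.

Identify a terminating process with a valuation together with an integer combination of terminating processes. Interpret a view over $U_i$ through the map $e_i$ that erases the other atoms at every depth and collects terms. On combinations, the $e_i$ are commuting additive idempotents.

Suppose the processes agree pairwise, so that their initial transitions $t_i$ satisfy $e_it_i=t_i$ and $e_it_k=e_kt_i$. Put $u_0=0$ and
$$u_i=u_{i-1}+t_i-e_iu_{i-1}.$$
By induction, $e_ku_i=t_k$ for all $k\leq i$. So pairwise agreement implies compatibility, as it does for signed measures [1]. Which other functors escape the dichotomy in this way?

### 9.2 Weaker assumptions on the logic

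We do not know whether Theorem 6 holds without $\mathsf{live}$ when there are several actions, or which other branching types admit a one-conclusion version of Theorem 1.

Our arguments also need overlapping vocabularies, since two views over the same vocabulary are compatible only if they are equivalent. Without atoms, can finitely many freely nested modal operators extend non-deterministic cathoristic logic to a tractable logic that satisfies Brandom's constraint?
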